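\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}

\title{On the smallest efficient population in a model economy with consumer turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the economy of De Martino and Marsili, $N$ adaptive consumers with $S$ random bundles each buy from $P$ sellers. For $S=2$, efficiency sets in at $n=N/P=2.9638\ldots$ We determine how far this threshold can be lowered by selecting the consumers, in the limit of large $P$, at fixed $S$ and with the price threshold equal to the expected demand. We solve exactly the stationary state of a slow turnover that favors consumers who pay less, in units of the price dispersion. If selection is strong enough, this state is efficient at any $n>1/(S-1)$. No selection scheme whose relative entropy per consumer is bounded can be efficient below $1/(S-1)$, and above this value none is efficient at a smaller entropy cost than the turnover. For $S=2$, about $1.25$ bits per consumer bring the threshold down to $1$.
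\end{abstract}

\noindent\textbf{Keywords:} Minority Game, market efficiency, entry and exit, large deviations

\section{Introduction}

Buyers who look for bargains tend to remove them, provided there are enough buyers. De Martino and Marsili \cite{DM} made this quantitative in a model where each of $N$ consumers learns which of her $S$ bundles is cheapest. The unevenness $H$ of the average demand over the $P$ sellers vanishes when $n=N/P$ exceeds a critical value, which is $2.9638\ldots$ for $S=2$. They closed by suggesting that entry and exit would drive the economy to this point. That value, however, is computed for a random sample of consumers, and people who enter or stay because of the prices they find are not a random sample. One is led to ask how small an efficient population can be once it is selected, and how much selection this takes.

For random populations the picture is well established. The threshold is that of the Minority Game, obtained by replicas \cite{CMZ,MCZ}, by generating functionals \cite{HC} and by counting degrees of freedom \cite{GD}. It behaves as $2/S$ for large $S$. Thresholds of this kind fall under the theory of random convex programs \cite{ALMT,OT}. Replacement of unsuccessful agents has been studied by simulation \cite{CZ,LRS}, and grand-canonical games \cite{CM} let agents with fixed random strategies abstain. Our turnover is an instance of the partial annealing of \cite{CPS}, and large deviations were used in \cite{CSZ} to bound the gain from selecting training data. On the geometric side, sums over faces give exact formulas and exponential rates for related Gaussian feasibility problems \cite{DT,St}. The closest work is \cite{KS}, which computes the angles of the cone over a cube. These determine the probability that $H=0$ for Gaussian bundles and $S=2$. We need instead the whole lower tail of $H$, for every $S$ and for the binary bundles of \cite{DM}. We know of no earlier solution for a selected population.

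Here we let incumbents be replaced by newcomers through a logit comparison of their bills, with intensity $\theta$. We work at fixed $S$ and $N/P\to n$, with the price threshold used in \cite{DM}, and call an economy efficient if $NH\to0$. Theorem~\ref{t1} gives the limit of $NH$ in the stationary state for all $n$ and all $\theta>0$. Efficiency is reached at finite $\theta$ exactly when $n>1/(S-1)$. Theorem~\ref{t2} is the matching lower bound. It gives the least relative entropy that any efficient selection must spend, which is infinite per consumer below $1/(S-1)$ and is attained by the turnover above it. Theorem~\ref{t3} shows that wherever selection is needed, the efficient state it produces is critical: any positive fraction of new sellers destroys it. For $S=2$, Theorem~\ref{t4} gives the phase boundary in closed form. It decreases strictly from $2.9638\ldots$ to $1$.

\section{Model definitions}

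Fix $S\ge2$ and $0<q<1$. Consumer $i$ owns bundles $q_{ig}\in\{0,1\}^P$, $g=1,\dots,S$. Under the \emph{random law} $\mathbb P$ all entries are independent, with mean $k=1-q$ and variance $\sigma^2=q(1-q)$. The daily dynamics of \cite{DM} is
\begin{equation}\label{dyn}
g_i(t)\in\arg\max_g U_{ig}(t),\quad
D^\mu(t)=\frac1N\sum_i q^\mu_{ig_i(t)},\quad
U_{ig}(t+1)=U_{ig}(t)-\frac1P\sum_\mu q^\mu_{ig}\,[D^\mu(t)-k].
\end{equation}
The inefficiency is $H=P^{-1}\sum_\mu(\bar D^\mu-k)^2$, where the bar is the long-time average. With this normalization $NH$ is the quantity of order one.

Put $a^\mu_{ig}=(q^\mu_{ig}-k)/\sigma$, and let $A$ be the $P\times NS$ matrix with columns $a_{ig}$. Let $\T\subset\R^S$ be the simplex of probability vectors, and define
\[
d=d(A)=\min_{\lambda\in\T^N}|A\lambda|,\qquad x^*=\text{the shortest vector in }A\T^N .
\]
It is known that learning minimizes $H$ \cite{CMZ,MCZ}. We include a proof, by Blackwell's argument \cite{Bl}, because we need this for arbitrary bundles.

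\begin{lemma}\label{l1}
For all bundles, initial utilities and ways of breaking ties, $\bar D^\mu-k=\sigma x^{*\mu}/N$. Hence $NH=\sigma^2d^2/(NP)$.
\end{lemma}

\begin{proof}
Let $x(t)=\sum_ia_{ig_i(t)}$ and $Y(t)=\sum_{0\le t'<t}x(t')$. Up to a term independent of $g$, $U_{ig}(t)=U_{ig}(0)-\sigma^2a_{ig}\cdot Y(t)/(NP)$. Thus $(x(t)-x^*)\cdot Y(t)\le C$, with $C$ independent of $t$. By convexity $(x(t)-x^*)\cdot x^*\ge0$. So $X(t)=Y(t)-tx^*$ satisfies $|X(t+1)|^2\le|X(t)|^2+2C+|x(t)-x^*|^2$. This gives $|X(t)|^2=O(t)$ and $Y(t)/t\to x^*$.
\end{proof}

From now on $P\to\infty$ and $N/P\to n\in(0,\infty)$. A sequence of laws for $A$ is \emph{efficient} if $NH\to0$ in probability, that is, if $d/P\to0$ in probability.

The population changes on a time scale much longer than that of \eqref{dyn}. At each step a uniformly chosen incumbent is compared with a newcomer who has fresh random bundles. Let a candidate with columns $a_1,\dots,a_S$ join the other $N-1$ consumers with her purchases scaled by $\tau\in[0,1]$. Write $x^*(\tau)$ and $d(\tau)$ for the resulting shortest vector and its length, and $u(\tau)=x^*(\tau)/d(\tau)$, with $u=0$ if $d=0$. The function $d(\tau)$ is Lipschitz, and the envelope theorem gives
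\begin{equation}\label{bill}
c:=\int_0^1\min_g\,a_g\cdot u(\tau)\,d\tau=d(1)-d(0).
\end{equation}
We call $c$ her \emph{bill}. It is the price of her cheapest bundle minus that of the average bundle, in units of the price dispersion, averaged while she phases in her purchases.

The newcomer takes the place with probability $[1+e^{\theta(c_{\rm new}-c_{\rm old})}]^{-1}$. By \eqref{bill} this finite, irreducible Markov chain is reversible, with stationary law
\begin{equation}\label{pi}
\pi_\theta(A)=\frac{e^{-\theta d(A)}\,\mathbb P(A)}{\E\,e^{-\theta d}} .
\end{equation}
The economy of \cite{DM} is the case $\theta=0$.

A general selection scheme is any law $\pi$ for $A$. Its \emph{cost} is the relative entropy $\mathcal K(\pi)=\sum_A\pi(A)\log[\pi(A)/\mathbb P(A)]$. A lower bound on the population must restrict the cost in some way. For $q=1/2$ and $S=2$, giving every consumer two complementary bundles makes $d=0$ at any $n$, at cost $NP\log2$.

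\section{The effective consumer}

The answer is expressed through a one-consumer problem. For $\theta\ge0$ and $\ell>0$ put
\[
b=\ell+\theta,\qquad \rho=b\ell,\qquad
e_b(z)=\max_{\lambda\in\T}\Big(z\cdot\lambda-\frac b2|\lambda|^2\Big),\qquad
Z(\theta,\ell)=\E\,e^{\theta e_b(z)},
\]
where $z$ is a standard Gaussian vector in $\R^S$. Brackets $\avg{\cdot}$ denote the Gaussian average reweighted by $e^{\theta e_b}/Z$.

The maximizer $\lambda=\nabla e_b(z)$ is the projection of $z/b$ on $\T$. It lies in the relative interior of a face $F$, whose dimension we call $f$. The vector $y=z-b\lambda$ lies in the normal cone $\mathcal N_F$. This means that $y_g$ equals $s:=y\cdot\lambda$ on the support of $\lambda$ and is at most $s$ elsewhere. Define a measure on pairs $(\lambda,y)$ by
\[
d\nu=\sum_F(2\pi)^{-S/2}e^{-|y|^2/2}\,d\lambda|_F\;dy|_{\mathcal N_F},
\]
with Euclidean volumes of dimensions $f$ and $S-f$. The substitution $z=y+b\lambda$ has Jacobian $b^f$, and $e_b=s+b|\lambda|^2/2$. Therefore
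\begin{equation}\label{Z}
Z\avg{\,\cdot\,}=\int(\,\cdot\,)\;b^f\,e^{-\ell s-\rho|\lambda|^2/2}\,d\nu .
\end{equation}

\begin{lemma}\label{l2}
We have $\avg f=\rho\avg{|\lambda|^2}+b\avg s$. At fixed $\theta$, the function $\rho\avg{|\lambda|^2}$ has positive derivative in $\ell$ and increases from $0$ to $\infty$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projector on the tangent space of $F$. Almost everywhere $\partial\lambda/\partial z=\Pi/b$ and $\partial_b\lambda=-\Pi\lambda/b$. Integration by parts gives
\[
\avg f/b=\avg{\operatorname{div}\lambda}=\avg{\lambda\cdot(z-\theta\lambda)}=\avg s+\ell\avg{|\lambda|^2},
\]
which is the first claim.

Let $R=\avg{|\lambda|^2}\in[1/S,1]$ and $Q=\avg{|\Pi\lambda|^2}=R-\avg{1/(f+1)}$. Since $\partial_be_b=-|\lambda|^2/2$,
\[
\partial_\ell R=-2Q/b-\tfrac\theta2\operatorname{Var}(|\lambda|^2).
\]
If a density is $e^{-V}$ with $V-\kappa|z|^2/2$ convex and $\kappa>0$, then $\operatorname{Var}h\le\avg{|\nabla h|^2}/\kappa$ \cite{BL}. Here $\kappa=\ell/b$ is admissible, because $\nabla e_b$ is $1/b$-Lipschitz. As $\nabla|\lambda|^2=2\Pi\lambda/b$, we get $\operatorname{Var}(|\lambda|^2)\le4Q/\rho$. It follows that
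\[
\partial_\ell(\rho R)\ge(b+\ell)R-2\ell Q-2\theta Q=\ell R+b(R-2Q).
\]
Given $F$, by \eqref{Z} the density of $\lambda$ is proportional to $e^{-\rho|\lambda|^2/2}$. The conditional mean of $|\lambda|^2$ is thus at most its value for the uniform law on $F$, which is $2/(f+2)$. Hence $R-2Q=2\avg{1/(f+1)}-R\ge0$, and the derivative is positive. The range follows from $1/S\le R\le1$.
\end{proof}

There is therefore a unique $\ell=\ell(n,\theta)$, depending smoothly on its arguments, such that
\begin{equation}\label{sc}
n\rho\avg{|\lambda|^2}=1 .
\end{equation}
At this solution we define
\begin{equation}\label{delta}
\delta(n,\theta)=-n\avg s=\frac{1-n\avg f}{b},\qquad
\theta_c(n)=\inf\{\theta\ge0:\delta(n,\theta)\le0\},\qquad
I(n)=\int_0^{\theta_c(n)}\!\delta(n,\theta)\,d\theta,
\end{equation}
with $\inf\emptyset=\infty$. The two forms of $\delta$ agree by Lemma~\ref{l2}. Next let
\[
G(n,\theta,\ell)=\tfrac12\log(\ell/b)+n\log Z(\theta,\ell),\qquad
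\psi(n,\theta)=\max_{\ell>0}G(n,\theta,\ell).
\]
One has $\partial_\ell G=\theta(1-n\rho R)/(2\rho)$, so the maximum is attained at \eqref{sc}. There, the derivative in $\theta$ at fixed $b$ is $-1/(2\ell)+n\avg{e_b}=-\delta$. Thus
\begin{equation}\label{psi}
\psi(n,\theta)=-\int_0^\theta\delta(n,\theta')\,d\theta' .
\end{equation}

\begin{lemma}\label{l3}
$\theta_c(n)$ is finite if and only if $n>1/(S-1)$. $I(n)$ is finite if and only if $n\ge1/(S-1)$.
\end{lemma}

\begin{proof}
By \eqref{sc}, $1/n\le\rho\le S/n$, and so $\ell\le\sqrt{S/n}$. By \eqref{Z} the weight of each face is then $b^f$ times a factor bounded above and below, uniformly in $\theta$. Hence $S-1-\avg f$ is positive, and is $O(1/\theta)$ for large $\theta$. Now use the second form of $\delta$.

If $n(S-1)>1$, then $\delta<0$ for large $\theta$. If $n(S-1)=1$, then $\delta>0$ always and $\delta=O(\theta^{-2})$. If $n(S-1)<1$, then $\delta\ge[1-n(S-1)]/(\theta+\sqrt{S/n})$, which is not integrable.
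\end{proof}

\section{Solution for $N\to\infty$}

We now compute $\Psi_P(\theta)=P^{-1}\log\E\,e^{-\theta d}$. In the next two lemmas $A$ has independent standard Gaussian entries.

Take $N$ independent effective consumers $(\lambda_i,y_i)$, and denote their joint average again by brackets. Write $K=\sum_if_i$ and $r=-\sum_is_i$. Let $\lambda_0$ be the centroid of the face $\prod_iF_i$ of $\T^N$, so that $N/S\le|\lambda_0|^2\le N$. Put $\operatorname{Poi}(j;t)=e^{-t}t^j/j!$ for $j\ge0$, and $0$ for $j<0$.

\begin{lemma}\label{l4}
For Gaussian $A$ and $\theta>0$, with $\ell>0$ determined by $\rho=\ell(\ell+\theta)$,
\begin{equation}\label{exact}
\E[e^{-\theta d};d>0]=\int_0^\infty\Big(\frac\ell b\Big)^{\frac{P-1}2}Z(\theta,\ell)^N
\avg{|\lambda_0|^2\operatorname{Poi}(P-1-K;\,br)\,\mathbf 1_{r>0}}\,d\rho .
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be a face of $\T^N$, with dimension $K$, tangent space $L$ and centroid $\lambda_0\perp L$. Almost surely $AL=\R^P$ if $K\ge P$, while $A$ is injective on $L+\R\lambda_0$ if $K<P$.

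Suppose $d>0$. The minimizers form a convex set. Take $F$ to be the smallest face containing it. Then $x^*\perp AL$, so $K<P$ and the minimizer is unique.

Conversely, fix $F$ with $K<P$. Let $\lambda=\lambda_0+\xi$, $\xi\in L$, minimize $|A\lambda|$ on the affine hull of $F$. Put $r=|A\lambda|$ and $y=-A^{\mathsf T}A\lambda/r$, so that $y\perp L$ and $y\cdot\lambda=-r$. This $\lambda$ minimizes over $\T^N$ exactly when $\lambda\in F$ and $y\in\mathcal N_F$. Consequently
\begin{equation}\label{faces}
\E[e^{-\theta d};d>0]=\sum_{F:\,K<P}\E[e^{-\theta r};\ \lambda\in\operatorname{relint}F,\ y\in\mathcal N_F].
\end{equation}

It remains to find the law of $(\xi,y)$. The restriction $B$ of $A$ to $L$, the vector $\gamma=A\lambda_0/|\lambda_0|$ and the restriction of $A$ to $(L+\R\lambda_0)^\perp$ are independent standard Gaussians. Given $B$, the vector $\xi=-|\lambda_0|(B^{\mathsf T}B)^{-1}B^{\mathsf T}\gamma$ is independent of $A\lambda$, which is $|\lambda_0|$ times the projection of $\gamma$ on $(BL)^\perp$. It follows that $y$ is independent of $\xi$. Its component along $\lambda_0$ is $-r/|\lambda_0|$, distributed as $-\chi_{P-K}$, and its other components in $L^\perp$ are independent standard Gaussians. Its density on $L^\perp$ is therefore
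\[
(2\pi)^{-\frac{NS-K-1}2}e^{-|y|^2/2}\,
\frac{(r/|\lambda_0|)^{P-K-1}}{2^{\frac{P-K}2-1}\,\Gamma(\frac{P-K}2)}\,\mathbf 1_{r>0}.
\]
For $K\ge1$ the density of $\xi$ is
\[
\E\,\frac{\det(B^{\mathsf T}B)^{1/2}}{(2\pi|\lambda_0|^2)^{K/2}}\,e^{-|B\xi|^2/2|\lambda_0|^2}
=\frac{\Gamma(\frac{P+1}2)}{\pi^{K/2}|\lambda_0|^K\,\Gamma(\frac{P-K+1}2)}\Big(\frac{|\lambda_0|}{|\lambda|}\Big)^{P+1}.
\]
To see this, apply Gram--Schmidt to $B$ starting from the direction of $\xi$. The square root of the determinant becomes a product of independent variables $\chi_P\cdots\chi_{P-K+1}$, with $|B\xi|=|\xi|\chi_P$. Then use $\E\chi_Pe^{-t\chi_P^2/2}=(1+t)^{-(P+1)/2}\,\E\chi_P$. For $K=0$ the right side is $1$, as it should be.

By the duplication formula for $\Gamma$, the product of the two densities, relative to $\nu^{\otimes N}$, is
\[
\frac{2^{\frac{P+1}2}\Gamma(\frac{P+1}2)}{|\lambda|^{P+1}}\,|\lambda_0|^2\,\frac{r^J}{J!}\,\mathbf 1_{r>0}
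=\int_0^\infty\rho^{\frac{P-1}2}e^{-\rho|\lambda|^2/2}\,d\rho\;\,|\lambda_0|^2\,\frac{r^J}{J!}\,\mathbf 1_{r>0},
\qquad J=P-1-K .
\]
Insert this in \eqref{faces} and write $e^{-\theta r}r^J/J!=b^{-(P-1)}\,b^Ke^{\ell r}\operatorname{Poi}(J;br)$. Comparison with \eqref{Z} gives \eqref{exact}.
\end{proof}

\begin{lemma}\label{l5}
For Gaussian $A$ and $\theta>0$, $\limsup\Psi_P(\theta)\le\psi(n,\theta)$. If $\delta(n,\theta)>0$, then $\Psi_P(\theta)\to\psi(n,\theta)$.
\end{lemma}

\begin{proof}
Let $d_p$ be the value of $d$ for the first $p$ rows of an infinite Gaussian array with $NS$ columns. The bracket in \eqref{exact} is at most $N$. Also $\int Z\,d\rho<\infty$, because $e_b\le\max_gz_g-b/(2S)$. Since $\ell/b<1$, we obtain for all $p\ge P$
\begin{equation}\label{up}
\E[e^{-\theta d_p};d_p>0]\le C_\theta\,N\exp\Big[(P-1)\,\psi\Big(\frac{N-1}{P-1},\theta\Big)\Big].
\end{equation}

We must also bound the atom at $d_P=0$. Almost surely $d_p>0$ for $p\ge NS$. On $\{d_p=0\}$, let $\lambda^{(p)}$ be the shortest vector of $\T^N$ annihilated by the first $p$ rows. Then $d_{p+1}$ is at most the absolute value of the product of row $p+1$ with $\lambda^{(p)}$. Given the first $p$ rows, this product is a centered Gaussian of variance at most $N$. By a union bound, given $d_P=0$, the first positive $d_p$ is at most $P^{2/3}$ with probability at least $1/2$ for large $P$. Hence
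\[
\mathbb P(d_P=0)\le2e^{\theta P^{2/3}}\sum_{P<p\le NS}\E[e^{-\theta d_p};d_p>0].
\]
Together with \eqref{up}, this proves the upper bound.

Now let $\delta>0$. Restrict \eqref{exact} to an interval of length $\epsilon$ around the $\rho$ that solves \eqref{sc}. By Chebyshev's inequality, uniformly on this interval and with probability at least $1/2$ for large $P$,
\[
r/P=\delta+O(\epsilon),\qquad (P-1-K)/P=1-n\avg f+O(\epsilon)=b\delta+O(\epsilon).
\]
On this event Stirling's formula gives $\operatorname{Poi}(P-1-K;br)\ge e^{-O(\epsilon)P}$. Thus $\liminf\Psi_P\ge\psi-O(\epsilon)$. Let $\epsilon\to0$.
\end{proof}

We return to binary bundles by Lindeberg's replacement method (compare \cite{KM}). Since $\E e^{-\theta d}$ can be exponentially small, the errors have to be controlled multiplicatively.

\begin{lemma}\label{l6}
For $\theta>0$, the values of $\Psi_P(\theta)$ for binary and for Gaussian $A$ differ by $o(1)$.
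\end{lemma}

\begin{proof}
Let $m$ be the uniform probability on $\T^N$. For constants $\eta,\beta>0$ define
\[
\tilde d^{\,2}=\eta^2P^2-\frac P\beta\log\int e^{-\beta|A\lambda|^2/P}\,dm(\lambda).
\]
Clearly $\tilde d\ge d$. Shrink $\T^N$ by a factor $\epsilon$ toward a minimizer. The resulting set has measure $\epsilon^{N(S-1)}$, and on it $|A\lambda|\le d+\epsilon\sqrt{2N}\|A\|$. So
\[
\tilde d\le d+\epsilon\sqrt{2N}\,\|A\|+\eta P+\sqrt{PNS\log(1/\epsilon)/\beta}.
\]
For both laws, $\E e^{-\theta d}\ge e^{-\theta\sqrt{NP}}$ by Jensen's inequality. For both laws, $\|A\|>C(\sqrt P+\sqrt{NS}+t)$ has probability at most $2e^{-t^2}$, with $C=C(q)$ \cite[Thm.~4.4.5]{V}. Hence for a large constant $\Lambda$, the event $\|A\|\le\Lambda\sqrt P$ carries at least half of $\E e^{-\theta d}$. Taking $\epsilon$ and $\eta$ small and then $\beta$ large makes $\limsup P^{-1}|\log\E e^{-\theta\tilde d}-\log\E e^{-\theta d}|$ as small as we wish. It suffices to compare $\E e^{-\theta\tilde d}$ for the two laws at fixed $\eta$ and $\beta$.

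Fix all rows but one, which we call $\zeta$. Let $\tilde d_0\ge\eta P$ be the value of $\tilde d$ without this row. Let $m_0$ be the probability proportional to $e^{-\beta|A_0\lambda|^2/P}dm$, where $A_0$ consists of the fixed rows. Then
\[
e^{-\theta\tilde d}=e^{-\theta\tilde d_0}h(W),\qquad
W=\int e^{-\beta(\zeta\cdot\lambda)^2/P}dm_0,\qquad
h(W)=\exp\Big[\theta\tilde d_0-\theta\sqrt{\tilde d_0^{\,2}-\tfrac P\beta\log W}\,\Big].
\]
The following three facts hold uniformly in the fixed rows, for either law of $\zeta$.

First, Jensen's inequality gives $\E\log(1/W)\le\beta N/P$. Since $W^{\theta/2\eta\beta}\le h(W)\le1$, the mean $\E h(W)$ is bounded away from zero.

Second, $\mathbb P(W<w_0)\le\beta N/(P\log(1/w_0))$, and $h$ has Lipschitz constant at most $\theta/(2\eta\beta w_0)$ on $[w_0,1]$. By Bernstein's approximation, $\E h(W)$ is thus approximated to any given accuracy by $\E p(W)$, where the polynomial $p$ has bounded degree and coefficients and is the same for both laws.

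Third, $W^j$ is an average of functions $\exp[-\beta\sum_{l\le j}(\zeta\cdot\lambda^l)^2/P]$. The coordinates of $\lambda^l$ lie in $[0,1]$, so the third derivatives of these functions in each coordinate of $\zeta$ are $O(P^{-3/2})$. The two laws share their first two moments. Replacing the $NS$ coordinates one at a time therefore changes $\E W^j$ by $O(P^{-1/2})$.

So changing the law of one row multiplies $\E e^{-\theta\tilde d}$ by $1+o(1)$, uniformly. Changing all $P$ rows multiplies it by $e^{o(P)}$.
\end{proof}

\begin{lemma}\label{l7}
For binary bundles and all $\theta>0$,
\begin{equation}\label{Psi}
\Psi_P(\theta)\longrightarrow\Psi(\theta):=-\int_0^{\min(\theta,\theta_c(n))}\delta(n,\theta')\,d\theta' .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{l6} we may take $A$ Gaussian. For $\theta<\theta_c$ the claim is Lemma~\ref{l5} with \eqref{psi}.

Let $0<\theta_c\le\theta$, and take $0<\theta'<\theta_c$. The functions $\Psi_P$ are convex and nonincreasing, so $\Psi_P'(\theta')\to-\delta(n,\theta')$. All limit points of $\Psi_P(\theta)$ then lie between $\psi(n,\theta')-(\theta-\theta')\delta(n,\theta')$ and $\psi(n,\theta')$. Let $\theta'\uparrow\theta_c$ and use $\delta(n,\theta_c)=0$.

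Finally let $\theta_c=0$. Let $n_0\le n$ be the smallest $n'$ with $\delta(n',0)\le0$. It is positive by Lemma~\ref{l3}, and $\delta(n_0,0)=0$ by continuity. For $n'<n_0$ put $P'=\lceil N/n'\rceil$, so that $d_P\le d_{P'}$ for large $P$. As $d$ is $\sqrt N$-Lipschitz in $A$, Gaussian concentration gives $\log\E e^{-td_{P'}}\le-t\,\E d_{P'}+t^2N/2$. Apply Lemma~\ref{l5} at small $t>0$ and let $t\to0$. This yields $\limsup\E d_P/P\le(n/n')\,\delta(n',0)$. Letting $n'\uparrow n_0$ gives $\E d_P=o(P)$. Then $\Psi_P(\theta)\to0$ by Jensen's inequality.
\end{proof}

\section{Stationary state of the turnover: efficiency and its cost}

Throughout this section the bundles are binary, $S$ and $q$ are fixed, and $N/P\to n$.

\begin{theorem}\label{t1}
Let $\theta>0$. Under the stationary law $\pi_\theta$, in probability,
\[
NH\longrightarrow
\begin{cases}
q(1-q)\,\delta(n,\theta)^2/n>0,&\theta<\theta_c(n),\\
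0,&\theta\ge\theta_c(n).
\end{cases}
\]
In particular, $\pi_\theta$ is efficient for some finite $\theta>0$ if and only if $n>1/(S-1)$.
\end{theorem}

\begin{proof}
The limit $\Psi$ in \eqref{Psi} is continuously differentiable on $(0,\infty)$. Under $\pi_\theta$ the mean of $e^{td}$ is $\exp P[\Psi_P(\theta-t)-\Psi_P(\theta)]$. Chernoff's bound with small $t$ of either sign gives $d/P\to-\Psi'(\theta)$ in probability. Now apply Lemmas~\ref{l1} and~\ref{l3}.
\end{proof}

The next result shows that no other way of choosing consumers does better.

\begin{theorem}\label{t2}
\emph{(a)} Every efficient sequence of laws $\pi$ satisfies $\liminf\mathcal K(\pi)/P\ge I(n)$. In particular, for $n<1/(S-1)$ no sequence of cost $O(N)$ is efficient.

\emph{(b)} For $n\ge1/(S-1)$ the bound is finite and is attained. If $n>1/(S-1)$, it is attained by $\pi_\theta$ for every positive $\theta\ge\theta_c(n)$. If $n=1/(S-1)$, it is attained by letting $\theta$ diverge slowly enough with $P$.

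\emph{(c)} Let $0<\theta<\theta_c(n)$. Every sequence of laws under which $d/P\le\delta(n,\theta)+o(1)$ with probability tending to one satisfies $\liminf\mathcal K(\pi)/P\ge\lim\mathcal K(\pi_\theta)/P$.
\end{theorem}

\begin{proof}
For $x,\theta>0$, Markov's inequality and Lemma~\ref{l7} give
\begin{equation}\label{tail}
\mathbb P(d\le xP)\le\exp P[\theta x+\Psi(\theta)+o(1)].
\end{equation}
For any event $E$ one has $\mathcal K(\pi)\ge\pi(E)\log[1/\mathbb P(E)]-\log2$. So if $\pi(d\le xP)\to1$, then $\liminf\mathcal K(\pi)/P\ge-\Psi(\theta)-\theta x$. Letting $x\to0$ and then $\theta\to\infty$ proves (a), in view of Lemma~\ref{l3}.

By \eqref{pi} and the convexity of $\Psi_P$,
\[
\mathcal K(\pi_\theta)/P=\theta\Psi_P'(\theta)-\Psi_P(\theta)\longrightarrow\theta\Psi'(\theta)-\Psi(\theta).
\]
Letting $x\downarrow\delta(n,\theta)$ in the previous bound proves (c). The limit just computed equals $I(n)$ when $\theta\ge\theta_c$, and never exceeds $I(n)$. For $n=1/(S-1)$ we have $\delta(n,\theta)\to0$ as $\theta\to\infty$, and a diagonal choice of $\theta$ completes the proof of (b).
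\end{proof}

The lower bound covers a planner who inspects $O(P)$ random applicants and keeps any $N$ of them. There are $e^{O(P)}$ possible choices, and $\Psi(\theta)\to-\infty$ when $n<1/(S-1)$. A union bound in \eqref{tail} then shows that, with probability tending to one, $NH$ is bounded away from zero for all these choices at once.

In a random economy above its threshold, opening a few new shops lowers $n$ slightly and leaves the economy in the efficient phase. The selected economy has no such margin, however large $\theta$ is.

\begin{theorem}\label{t3}
Let $0<\theta_c(n)\le\theta<\infty$ and $\epsilon>0$. Draw an economy from $\pi_\theta$. Keeping its consumers, add $\lfloor\epsilon P\rfloor$ sellers, for whom the bundle entries are independent and random as under $\mathbb P$. There is $\eta>0$ such that the enlarged economy has $d\ge\eta P$ with probability tending to one.
\end{theorem}

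\begin{proof}
By \eqref{pi} and \eqref{Psi}, the law of the enlarged economy has density at most $e^{P[I(n)+o(1)]}$ with respect to the random law. Apply Markov's inequality at $\theta_c=\theta_c(n)$, with the upper bound of Lemma~\ref{l5} and with Lemma~\ref{l6}. The probability of $d\le\eta P$ is at most
\[
\exp P\Big[I(n)+\theta_c\eta+(1+\epsilon)\,\psi\Big(\frac n{1+\epsilon},\theta_c\Big)+o(1)\Big].
\]
The third term in the bracket is $\max_\ell[G(n,\theta_c,\ell)+\frac\epsilon2\log(\ell/b)]$. The maximum is attained and $\ell<b$, so this is strictly less than $\psi(n,\theta_c)=-I(n)$. The bracket is therefore negative for small $\eta$.
\end{proof}

It matters that bills are measured in units of the price dispersion. Comparing unnormalized bills leads to a stationary law proportional to $e^{-\beta d^2/P}\,\mathbb P$. If $0<\theta_c(n)<\infty$, this law is inefficient for every fixed $\beta>0$. Indeed, choose $\theta<\theta_c$ with $\delta=\delta(n,\theta)<\theta/\beta$. By Theorem~\ref{t1} the normalizing constant is at least $\exp P[-I(n)+\theta\delta-\beta\delta^2-o(1)]$. For small $x$ this is exponentially larger than the bound \eqref{tail} taken at $\theta_c$.

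\section{Comparison with the random economy for $S=2$}

For two bundles all the integrals can be done. Define
\[
V(\kappa)=\kappa\int_0^1e^{\kappa(1-m^2)/2}\,dm,\qquad
w(v)=v\,e^{v^2/2}\int_v^\infty e^{-t^2/2}\,dt=\int_0^\infty e^{-t-t^2/2v^2}\,dt .
\]
Both functions increase strictly, $V$ from $0$ to $\infty$ and $w$ from $0$ to $1$.

\begin{theorem}\label{t4}
Let $S=2$. For $\theta\ge0$, let $v>0$ be the unique solution of
\begin{equation}\label{crit}
V(\kappa)+2w(v)=1,\qquad\kappa=v\big(v+\theta/\sqrt2\big),
\end{equation}
and put $n_c(\theta)=(1-w(v))/(1-2w(v))$. For $\theta>0$, the law $\pi_\theta$ is efficient if and only if $n\ge n_c(\theta)$. The function $n_c(\theta)$ decreases strictly from the critical value $2.9638\ldots$ of \cite{DM} to $1$. With $\kappa_*=V^{-1}(1)=0.7689\ldots$,
\[
n_c(\theta)-1\sim\frac{\sqrt\pi\,\kappa_*}{\theta}\quad(\theta\to\infty),\qquad
I(1)=\kappa_*+\tfrac12\log\frac{\pi\kappa_*}2=0.863\ldots
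\]
\end{theorem}

\begin{proof}
Put $v=\ell/\sqrt2$, $\kappa=\rho/2$ and $\lambda=(1+m,1-m)/2$. In \eqref{Z}, the edge and the pair of vertices have weights
\[
\frac{b\,e^{\ell^2/4}}{2\sqrt\pi}\int_{-1}^1e^{-\rho(1+m^2)/4}\,dm
\qquad\text{and}\qquad
\frac{2e^{-\rho/2+\ell^2/2}}{\sqrt{2\pi}}\int_v^\infty e^{-t^2/2}\,dt .
\]
These are $V$ and $w$ times a common factor, and
\begin{equation}\label{Z2}
Z=\sqrt{2/\pi}\;v^{-1}e^{v^2/2-\kappa}\,(V+w),\qquad\avg f=\frac V{V+w}.
\end{equation}
Integration by parts gives $\kappa^2\int_0^1m^2e^{\kappa(1-m^2)/2}dm=V-\kappa$. Hence \eqref{sc} and \eqref{delta} read
\begin{equation}\label{two}
\frac1n=\kappa\big(1+\avg{m^2}\big)=\frac{V+\kappa(V+2w-1)}{V+w},\qquad
\delta=\frac{nv}{\sqrt2}\,\frac{V+2w-1}{V+w}.
\end{equation}
At fixed $\theta$, both $V+2w$ and $1/n$ increase with $v$, the latter by Lemma~\ref{l2}. So $\delta(n,\theta)$ has the sign of $n_c(\theta)-n$, where $n_c=1+w/V$ at the solution of \eqref{crit}. That solution decreases strictly to $0$ as $\theta$ grows, so $n_c(\theta)$ decreases strictly to $1$. Thus $\theta\ge\theta_c(n)$ is equivalent to $n\ge n_c(\theta)$, and Theorem~\ref{t1} applies.

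At $\theta=0$ one has $\kappa=v^2$ and $\avg f=\operatorname{erf}(v/\sqrt2)$. The critical conditions become $nv^2(1+\avg{m^2})=1$ and $n\operatorname{erf}(v/\sqrt2)=1$, which are those of \cite{DM}.

As $\theta\to\infty$ in \eqref{crit}, $\kappa\to\kappa_*$, $v\sim\sqrt2\kappa_*/\theta$ and $n_c-1\sim w\sim\sqrt{\pi/2}\,v$. For $n=1$, \eqref{two} says $w=\kappa(V+2w-1)$, with $1/2\le\kappa\le1$. So again $v\to0$ and $\kappa\to\kappa_*$ as $\theta\to\infty$. Taking this limit in $-\psi=\frac12\log(\kappa/v^2)-\log Z$, with $Z$ from \eqref{Z2}, gives $I(1)$.
\end{proof}

Evaluating \eqref{crit} and \eqref{Z2} gives the following rounded values. The last row is the least cost per consumer, in nats, of any efficient selection.

\begin{center}
\begin{tabular}{c|ccccc}
$n$ & $2.9638$ & $2$ & $1.5$ & $1.1$ & $1$\\ \hline
$\theta_c(n)$ & $0$ & $0.76$ & $2.22$ & $13.3$ & $\infty$\\
$I(n)/n$ & $0$ & $0.038$ & $0.160$ & $0.548$ & $0.863$
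\end{tabular}
\end{center}

Any positive intensity of selection lowers the threshold, and halving it costs about a quarter of a bit per consumer. The cost rises to $0.863$ nats, or about $1.25$ bits, at $n=1$, and then jumps to infinity. By Theorem~\ref{t3}, the critical point of the random economy opens into a whole interval $n_c(\theta)\le n<2.9638\ldots$ of marginally efficient states.

\section{Conclusions}

The critical population of \cite{DM} is a property of random consumers. A slow turnover guided by prices lowers it toward $1/(S-1)$, the point at which the consumers' $N(S-1)$ degrees of freedom just match the $P$ demands to be equalized. No selection of bounded cost per consumer goes further, and none reaches efficiency more cheaply. The link between entry, exit and criticality suggested in \cite{DM} appears here in a different form: at fixed $N$, turnover alone holds the economy at the edge of efficiency over a range of populations.

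Our results concern the limit of $NH$ in the stationary state. We have not shown that $H$ vanishes exactly at finite size, and we have no bound on the number of replacements needed to reach stationarity. The daily fluctuations of the demand depend on the initial utilities in the efficient phase, and their size in a selected population is also left open.

\end{document}
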